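\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{A Short Proof for Wireless Caching with Placement Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When filling the caches has a price, the savings of coded caching at delivery time must be weighed against the load created at placement time. AlHassoun, Alotaibi, El Gamal and El Gamal expressed this tradeoff as a linear program, for symmetric uncoded placement, worst case demands and unlimited memory. They solved it by comparing corner points in three regimes. We give a short, self-contained proof of their theorem. We mix two subfile types so that the two phases have equal rates, and show optimality by bounding one weighted sum of the rates. The argument also gives uniqueness outside finitely many values of the architecture parameter, and corrects the original formula at one boundary point.
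\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{aching} relieves a wireless network by moving traffic from its busy hours to its quiet ones. In the coded scheme of Maddah-Ali and Niesen~\cite{mn}, the caches are filled in a \emph{placement} phase, so that one transmission in the later \emph{delivery} phase can serve several users. If placement is charged for, caching too much only moves the congestion to the earlier phase.

AlHassoun, Alotaibi, El Gamal and El Gamal modeled this charge in~\cite{joint}. In~\cite[Theorem~1]{source} they found the symmetric uncoded placement with the least worst case delivery rate, when memory is unlimited and the placement rate may not exceed the delivery rate. Their proof, the only one we know of, reduces to corner points and treats three regimes separately. In the hardest regime it compares three families of corner points through three claims and a further chain of inequalities. The details of two of the claims are omitted, and the best single subfile type is taken from~\cite{joint}.

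Here we write down one placement and prove one lower bound that matches it. The reason this works is that a weighted sum of the two rates, viewed as a function of the type $t\ge1$, has a single valley. A weight that makes two consecutive types tie therefore puts both at the bottom, and only the uncached type $t=0$ needs another look. No corner points are enumerated, and no result on caching or linear programming is assumed.

Several ingredients come from earlier work. Bounding a weighted sum is the usual weak duality argument. Wan, Tuninetti and Piantanida~\cite[Appendix]{wtp} used a linear bound that is tight at two consecutive types for the memory-limited problem with free placement. The optimization framework is due to Jin \emph{et al.}~\cite{jin} and to Daniel and Yu~\cite{dy}, who also pass to a probability vector on the types. Equalizing the two rates, and finding the best single type by comparing consecutive terms of the sequence $h_t$ below (in reciprocal form), appear in~\cite[Appendix~A]{joint}. Our contribution is the certificate of optimality in Claim~\ref{cl:min}, which replaces the corner point comparisons.

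\section{System Model}

The model is that of~\cite{source}. A service provider holds $N$ files of unit length and serves the users $\mathcal K=\{1,\dots,K\}$, where $1\le K\le N$. Caches are unlimited, and delivery uses a shared error-free link.

\textbf{Placement cost function:} Placing one unit of data in the caches of $t$ users costs
\[
c_t=\rho t^\alpha\quad(t\in\mathcal K),\qquad c_0=0 .
\]
Here $\rho\in[0,1]$ scales the cost, and $\alpha\in[0,1]$ describes the placement architecture, from broadcast ($\alpha=0$) to separate transmissions ($\alpha=1$).

\section{Problem Formulation}

\subsection{Placement Phase}
Each file is split into one subfile for every set $S\subseteq\mathcal K$, and that subfile is cached by exactly the users in $S$. Its \emph{type} is $|S|$. A file has $a_t=\binom Kt$ subfiles of type $t$, all of length $x_t$. Thus $y_t=a_tx_t$ is the fraction of a file that has type $t$, and
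\begin{equation}\label{eq:simplex}
y_0,\dots,y_K\ge0,\qquad \sum_{t=0}^K y_t=1 .
\end{equation}
The placement (off-peak) rate of $\bx=(x_0,\dots,x_K)$ is
\[
R_o(\bx)=\sum_{t=0}^K Nc_t\,y_t .
\]

\subsection{Delivery Phase}
In the worst case the users request distinct files. For every nonempty $S\subseteq\mathcal K$, the provider sends the XOR, over $k\in S$, of the subfile labeled $S\setminus\{k\}$ of the file requested by user $k$. This makes $\binom K{t+1}$ messages of length $x_t$ for each $t<K$, so the delivery (peak) rate is
\begin{equation}\label{eq:b}
R_p(\bx)=\sum_{t=0}^K b_t\,y_t,\qquad b_t=\frac{K-t}{t+1}=K-(K+1)\frac{t}{t+1}.
\end{equation}

\subsection{Optimization Problem}
Throughout, \emph{optimal} refers to the problem
\begin{equation}\label{eq:lp}
\text{minimize } R_p(\bx)\quad\text{subject to \eqref{eq:simplex} and } R_o(\bx)\le R_p(\bx).
\end{equation}

\section{Main Result}

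Define the thresholds
\[
\gamma_t=\frac{K-t}{t^\alpha(t+1)N}\quad(1\le t\le K),\qquad
\sigma_t=1+\log_{\frac{t+1}{t}}\frac{t+1}{t+2}\quad(1\le t<K),
\]
together with $\sigma_0=\infty$ and $\sigma_K=0$. The convention for $\sigma_0$ differs from that of~\cite{source}. This changes the solution only at $\alpha=\rho=1$, where the original formula fails (Remark~\ref{rem:corner}).

\begin{theorem}\label{thm:main}
For all $\alpha,\rho\in[0,1]$, problem \eqref{eq:lp} has an optimal solution $\bx^*$ that uses at most two types, counting type $0$. It is given for $t\in\mathcal K$ by
\begin{equation}\label{eq:formula}
x_t^*=\begin{cases}
1/a_t, & \text{if } \rho=\gamma_t \text{ and } \alpha\ge\sigma_t,\\
P_1, & \text{if } \rho>\gamma_t \text{ and } \sigma_t\le\alpha<\sigma_{t-1},\\
P_2, & \text{if } t>1,\ \gamma_t<\rho<\gamma_{t-1} \text{ and } \alpha\ge\sigma_{t-1},\\
P_3, & \text{if } t<K,\ \gamma_{t+1}<\rho<\gamma_t \text{ and } \alpha\ge\sigma_t,\\
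0, & \text{otherwise,}
\end{cases}
\end{equation}
and by $x_0^*=1-\sum_{t\ge1}a_tx_t^*$, where
\begin{align*}
P_1&=\frac{K(t+1)}{a_t\left(Nc_t(t+1)+t(K+1)\right)},\\
P_2&=\frac{(t+1)(t-K-1)+c_{t-1}Nt(t+1)}{a_t\left(Nt(t+1)(c_{t-1}-c_t)-(K+1)\right)},\\
P_3&=\frac{(t+1)(K-t-1)-c_{t+1}N(t+1)(t+2)}{a_t\left(N(t+1)(t+2)(c_t-c_{t+1})-(K+1)\right)}.
\end{align*}
Moreover, every optimal solution uses at most two types $t\ge1$, and $\bx^*$ is the only optimal solution if $\alpha\notin\{\sigma_1,\dots,\sigma_{K-1}\}$.
\end{theorem}

\noindent\textbf{Proof:} We construct a placement with $R_o=R_p$, prove that it is optimal, and then read off its entries.

\subsection{A balanced placement}
Put $d_t=Nc_t-b_t$ for $t\ge0$, and $h_t=t^{\alpha-1}(t+1)$ for $t\ge1$. The definitions of the thresholds say that
\begin{equation}\label{eq:dict}
d_t=Nt^\alpha(\rho-\gamma_t)\quad(1\le t\le K),\qquad
\frac{h_{t+1}}{h_t}=\Big(\frac{t+1}{t}\Big)^{\alpha-\sigma_t}\quad(1\le t<K).
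\end{equation}
For $1\le t<K$, the number $\sigma_t=\int_t^{t+1}\frac{ds}{s(s+1)}\big/\int_t^{t+1}\frac{ds}{s}$ is a weighted average of $1/(s+1)$ over $[t,t+1]$. Hence $\sigma_0>\sigma_1>\dots>\sigma_K$. Let $m\in\mathcal K$ be the index with $\sigma_m\le\alpha<\sigma_{m-1}$. By \eqref{eq:dict},
\begin{equation}\label{eq:h}
h_1>\dots>h_m\le h_{m+1}<\dots<h_K,
\end{equation}
where the chain stops at $h_m$ if $m=K$, and equality requires $\alpha=\sigma_m$.

The sequence $d_t$ increases strictly from $d_0=-K<0$ to $d_K=Nc_K\ge0$. So the list
\[
0,\ m,\ m+1,\ \dots,\ K
\]
has exactly one pair of neighbors $i<j$ with $d_i<0\le d_j$. Define $\bx^*$ by
\begin{equation}\label{eq:mix}
y_i^*=\frac{d_j}{d_j-d_i},\qquad y_j^*=\frac{-d_i}{d_j-d_i},\qquad y_t^*=0\quad(t\ne i,j).
\end{equation}
Then \eqref{eq:simplex} holds and $R_o(\bx^*)-R_p(\bx^*)=d_iy_i^*+d_jy_j^*=0$, so $\bx^*$ is feasible.

\subsection{A matching lower bound}
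Let
\[
F(t)=Nc_t+\lambda b_t,\qquad \lambda=\frac{N(c_j-c_i)}{b_i-b_j}\ge0 ,
\]
where the weight $\lambda$ is chosen so that $F(i)=F(j)$.

\begin{claim}\label{cl:min}
$F(t)\ge F(j)$ for all $t\in\{0,\dots,K\}$.
\end{claim}

\begin{IEEEproof}
If $\rho=0$ then $F\equiv0$, so let $\rho>0$. With $\mu=\lambda(K+1)/(N\rho)$, equation \eqref{eq:b} gives
\begin{equation}\label{eq:zero}
\Big(1+\frac1t\Big)\big(F(t)-F(0)\big)=N\rho\,(h_t-\mu),\qquad t\in\mathcal K .
\end{equation}
If $(i,j)=(0,m)$, then $F(m)=F(0)$ forces $\mu=h_m$. This is the least $h_t$ by \eqref{eq:h}, and the claim follows.

Otherwise $m\le i<K$ and $j=i+1$, so $\alpha\ge\sigma_i>0$. Extend $F$ to real $s\ge1$ by $F(s)=N\rho s^\alpha+\lambda(K-s)/(s+1)$. Then
\[
(s+1)^2F'(s)=N\rho\,\alpha\, s^\alpha\Big(s+2+\frac1s\Big)-\lambda(K+1)
\]
is strictly increasing on $[1,\infty)$. By Rolle's theorem it vanishes between $i$ and $j$. So $F$ decreases strictly on $[1,i]$ and increases strictly on $[j,\infty)$, which settles all $t\ge1$. For $t=0$, subtract \eqref{eq:zero} at $i$ from \eqref{eq:zero} at $j$ and use \eqref{eq:h}:
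\[
F(0)-F(j)=N\rho\, ij\,(h_j-h_i)\ge0 .
\]
This proves the claim.
\end{IEEEproof}

Every feasible $\bx$ now satisfies
\begin{equation}\label{eq:bound}
(1+\lambda)R_p(\bx)\ \ge\ R_o(\bx)+\lambda R_p(\bx)\ =\ \sum_{t=0}^K y_tF(t)\ \ge\ F(j).
\end{equation}
Both inequalities are equalities at $\bx^*$, which has equal rates and uses only the types $i$ and $j$. Hence $\bx^*$ is optimal.

\subsection{Explicit form and uniqueness}
By \eqref{eq:mix}, a type $t\ge1$ has $y_t^*>0$ in exactly the four situations in the first column below. The second column restates each one, using that $t\ge m$ is equivalent to $\alpha\ge\sigma_t$ and that $d_t$ has the sign of $\rho-\gamma_t$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
\text{Position of } t & \text{Equivalent condition} & y_t^*\\ \hline
j=t,\ d_j=0 & \rho=\gamma_t,\ \alpha\ge\sigma_t & 1\\
(i,j)=(0,t),\ d_j>0 & \rho>\gamma_t,\ \sigma_t\le\alpha<\sigma_{t-1} & K/(K+d_t)\\
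(i,j)=(t-1,t),\ t>1,\ d_j>0 & t>1,\ \gamma_t<\rho<\gamma_{t-1},\ \alpha\ge\sigma_{t-1} & d_{t-1}/(d_{t-1}-d_t)\\
(i,j)=(t,t+1),\ d_j>0 & t<K,\ \gamma_{t+1}<\rho<\gamma_t,\ \alpha\ge\sigma_t & -d_{t+1}/(d_t-d_{t+1})
\end{array}
\]
In the last three rows, substitute $d_r=Nc_r-(K-r)/(r+1)$ and multiply numerator and denominator by $t+1$, $t(t+1)$ and $(t+1)(t+2)$, respectively. The results are $a_tP_1$, $a_tP_2$ and $a_tP_3$, which proves \eqref{eq:formula}.

It remains to prove the last sentence of the theorem. If $\rho=0$, the optimal rate is $0$, and this forces $y_K=1$. Let $\rho>0$. Any optimal solution gives equality in \eqref{eq:bound}, so it satisfies $\sum_t d_ty_t=0$ and uses only minimizers of $F$. If $i$ and $j$ are the only minimizers, this forces \eqref{eq:mix}. The proof of Claim~\ref{cl:min} allows a further minimizer only when $m<K$ and $h_m=h_{m+1}$, that is, $\alpha=\sigma_m$. If there is one, the minimizers are $0$, $m$ and $m+1$, of which two are positive. This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

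\medskip
The same bound gives the criterion for uncoded delivery in~\cite[Corollary~1]{source}.

\begin{corollary}
If $K\ge2$ and $\alpha\le\sigma_{K-1}$, then for every $\rho\in[0,1]$ some optimal solution of \eqref{eq:lp} uses only the types $0$ and $K$, and so needs no coding in the delivery phase.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:dict}, $h_K$ is the least $h_t$. Take $(i,j)=(0,K)$ in \eqref{eq:mix} and in the definition of $\lambda$. For $i=0$, the proof of Claim~\ref{cl:min} uses only that $h_j$ is least. So \eqref{eq:bound} holds, and this placement attains it.
\end{IEEEproof}

\begin{remark}\label{rem:corner}
The statement in~\cite{source} sets $\sigma_0=\gamma_0=1$ and allows $t=1$ in the third line of \eqref{eq:formula}. This matters only when $t=1$, $\alpha=1$ and $\rho>\gamma_1$. For $\rho<1$ it then selects $P_2$, which equals $P_1$ at $t=1$ because $c_0=0$, so the two statements agree. For $\rho=1$ it selects no caching at all, with $R_p=K$. That is not optimal, since the feasible placement with $x_1=P_1>0$ has $R_p<K$.
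\end{remark}

\begin{remark}
Uniqueness can fail at the excluded values of $\alpha$. If $\alpha=\sigma_m$ with $m<K$, and $\rho>\gamma_m$, then the placements \eqref{eq:mix} built on the pairs $(0,m)$ and $(0,m+1)$ both attain \eqref{eq:bound}.
\end{remark}

\section{Numerical Results}
Table~\ref{tab:ex} illustrates the proof for $K=5$ and $N=10$, the system used in~\cite{source}. Here $(b_0,\dots,b_5)=(5,2,1,\frac12,\frac15,0)$, and all entries are exact. In each row the two types in use, shown in bold, minimize $F$, and the optimal rate is that minimum divided by $1+\lambda$. In the broadcast row, every cached bit goes to all users. In the rows with $\alpha=1$, raising $\rho$ moves the pair $(i,j)$ toward the smaller types.

\begin{table}[ht]
\centering
\caption{Optimal placements and their certificates for $K=5$, $N=10$.}
\label{tab:ex}
\begin{tabular}{cc|ccc|cccccc|c}
$\alpha$ & $\rho$ & $(i,j)$ & $(y_i^*,y_j^*)$ & $\lambda$ & $F(0)$ & $F(1)$ & $F(2)$ & $F(3)$ & $F(4)$ & $F(5)$ & $R_p(\bx^*)$\\ \hline
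0 & 0.1 & $(0,5)$ & $(1/6,5/6)$ & $1/5$ & \textbf{1} & 1.4 & 1.2 & 1.1 & 1.04 & \textbf{1} & $5/6$\\
1 & 0.025 & $(2,3)$ & $(1/3,2/3)$ & $1/2$ & 2.5 & 1.25 & \textbf{1} & \textbf{1} & 1.1 & 1.25 & $2/3$\\
1 & 0.1 & $(1,2)$ & $(1/2,1/2)$ & $1$ & 5 & \textbf{3} & \textbf{3} & 3.5 & 4.2 & 5 & $3/2$\\
1 & 0.3 & $(0,1)$ & $(1/6,5/6)$ & $1$ & \textbf{5} & \textbf{5} & 7 & 9.5 & 12.2 & 15 & $5/2$
\end{tabular}
\end{table}

\section{Conclusion}
For symmetric uncoded placement with worst case demands and unlimited memory, all cases of the solution in~\cite{source} follow from one rule. The architecture fixes the list $0,m,m+1,\dots,K$, and one mixes the two neighbors in this list between which the placement rate catches up with the delivery rate. The single bound \eqref{eq:bound} shows that this mixture is optimal.

\end{document}
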